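# Boundedness of Second-order Karush-Kuhn-Tucker Multipliers in Set-valued Optimization: the Envelope-like Effect and Nonsolid Constraint Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order multipliers of index $\gamma\in\{0,1\}$ at weak nondominated points of set-valued problems with variable ordering structures in Banach spaces. We assume that the ordering cones have a common interior point, that the derivative image used is convex, and that the second-order adjacent set of the constraint cone is nonempty. For a solid constraint cone, we characterize the nonemptiness and boundedness of the multiplier set by constraint qualifications of the Kurcyusz-Robinson-Zowe and Mangasarian-Fromovitz types. This settles the case $\gamma=1$ left open by Khanh and Tung and removes their weak* sequential compactness assumption. For an arbitrary closed convex cone, we assume in addition directional metric subregularity, a pseudo-Lipschitz property, and a closed convex graph of the linearized constraint. The first qualification then holds exactly when the multiplier set remains nonempty and bounded under all small affine tilts that are nonnegative on the linearized feasible set.

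## 1. Introduction

Consider real Banach spaces $X,Y,Z$, maps $F,\mathcal C\colon X\rightrightarrows Y$ and $G\colon X\rightrightarrows Z$, and a closed convex cone $D\subseteq Z$. Every $\mathcal C(x)$ is a closed convex cone, which orders $Y$ at the point $x$. The problem under study is

$$\operatorname{Min}_{\mathcal C(x)}F(x)\quad\text{subject to}\quad x\in\Omega:=\{x\in X\mid G(x)\cap(-D)\ne\emptyset\}.\tag{1.1}$$

Its two usual solution concepts are the nondominated points of Yu [22] and the minimal points of Chen and Yang [4]; see also the monograph [7].

Gauvin [8] proved that, at a solution of a smooth finite-dimensional program, the Karush-Kuhn-Tucker (KKT) multiplier set is nonempty and bounded exactly when the Mangasarian-Fromovitz qualification holds. In Banach spaces, Zowe and Kurcyusz [23] derived nonemptiness and boundedness from a surjectivity condition, but their converse yields only density. Full converses are known under interiority assumptions; see [3, 17], and [6] for boundedness in vector problems. At second order, the multiplier rule contains the support function of a second-order tangent set. This term can be negative, which is Kawasaki's envelope-like effect [5, 12, 13].

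The closest result to ours is due to Khanh and Tung [14, Theorem 4.13]. For (1.1), they state the equivalence of a Kurcyusz-Robinson-Zowe condition, a Mangasarian-Fromovitz condition, and the nonemptiness and boundedness of a second-order multiplier set. They require a solid cone $D$, a weak* sequentially compact unit ball in $Z^*$, and index $\gamma=0$, for which the envelope-like effect is absent. They pose the case $\gamma=1$ as an open problem. Later work includes second-order rules with epiderivatives [20], rules under directional qualifications for smooth finite-dimensional problems [9], and first-order rules under finite codimensionality [15]. We have not found a solution of that problem in the literature, nor a converse of Gauvin's type for arbitrary cones in the form proved below.

We keep the basic setting of [14]: ordering cones with a common interior point, a convex derivative image, and a nonempty second-order adjacent set. In this setting we prove the following.

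- For solid $D$, Theorem 4.2 gives the equivalence for both indices in every Banach space, together with the support function of the multiplier set. For $\gamma=1$ the qualifications of [14] must be changed (Example 4.4). The correct Mangasarian-Fromovitz condition is of the kind introduced by Ben-Tal [1] for smooth programs.
- For nonsolid $D$, one bounded multiplier set does not imply the qualification (Example 4.7). Theorem 4.6 restores the equivalence by testing small affine tilts, with no uniform bound assumed. It requires directional subregularity, a pseudo-Lipschitz map $F+\mathcal C$, and a linearized constraint with closed convex graph. It imposes no interiority, codimension or compactness condition on $D$.
- For smooth constraints, the tilts can be replaced by actual objectives minimized at the reference point; index $1$ needs a second-order regularity property of $D$ (Corollary 4.8). This includes a first-order converse of Gauvin's type for every closed convex cone.

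Section 2 fixes the terminology. Section 3 proves a uniform boundedness principle for multipliers of convex multifunctions. Section 4 contains the main theorems and the examples.

## 2. Preliminaries

We write $B_X$ for the closed unit ball of $X$. For a nonempty set $M$, let $\operatorname{cone}M:=\{\lambda m\mid\lambda\ge0,\ m\in M\}$, let $\sigma_M$ be its support function, and let $M^*$ be the set of continuous linear functionals that are nonnegative on $M$. For $z_0\in-D$ we have

$$D(z_0):=\operatorname{cone}(D+z_0)=D+\mathbb Rz_0,\qquad N(-D,z_0)=\{d^*\in D^*\mid\langle d^*,z_0\rangle=0\}.$$

A map $\Phi\colon X\rightrightarrows Y$ is *pseudo-Lipschitz* at $(x_0,y_0)\in\operatorname{gph}\Phi$ with constant $L$ if, for some neighborhood $W$ of $y_0$ and all $x,x'$ near $x_0$,
$$\Phi(x)\cap W\subseteq\Phi(x')+L\|x-x'\|B_Y.$$
The map $G+D$ is *directionally metrically subregular* at $(x_0,0)$ in direction $u$ with constant $\alpha$ if $d(x,\Omega)\le\alpha\,d(0,G(x)+D)$ whenever $x=x_0+tu'$, with $t>0$ small and $u'$ near $u$.

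Fix $\gamma\in\{0,1\}$. A sequence $(t_n,r_n)$ of pairs of positive numbers is *admissible* if $(t_n,r_n)\to(0,0)$ and $t_n/r_n\to\gamma$. We always put $s_n:=\frac12t_nr_n$. Thus $s_n/t_n\to0$ and $t_n^2/(2s_n)\to\gamma$.

**Definition 2.1** (see [14, 16]).

(i) The *second-order adjacent set* $T_\gamma^{\flat2}(-D,z_0,w)$ consists of all $d$ such that, for every admissible sequence, there are $d_n\to d$ with $z_0+t_nw+s_nd_n\in-D$.

(ii) The *second-order contingent derivative* $D^2_\gamma\Phi(x_0,y_0,u,v)(x)$ consists of all $y$ such that, for some admissible sequence and some $(x_n,y_n)\to(x,y)$,
$$y_0+t_nv+s_ny_n\in\Phi(x_0+t_nu+s_nx_n).$$

The next properties are essentially known [5, 16].

**Lemma 2.2.** *Let $z_0\in-D$ and $T:=T^{\flat2}_\gamma(-D,z_0,w)\ne\emptyset$. Put $Q:=\operatorname{cl}(-D+\mathbb Rz_0+\mathbb Rw)$.*

(i) *$T$ is closed and convex, and $T+Q=T\subseteq Q$. If $\gamma=0$, then $T=Q$.*

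(ii) *If $\sigma_T(d^*)<\infty$, then $d^*\in N(-D,z_0)$, $\langle d^*,w\rangle=0$ and $\sigma_T(d^*)\le0$.*

(iii) *If $\operatorname{int}D\neq\emptyset$, then $\operatorname{int}T\ne\emptyset$. Moreover, for every admissible sequence and $z_n\to z\in\operatorname{int}T$, one has $z_0+t_nw+s_nz_n\in-D$ for large $n$.*

*Proof.* (i) The set $T$ is an intersection of lower limits of the convex sets $s_n^{-1}(-D-z_0-t_nw)\subseteq Q$. So it is closed, convex and contained in $Q$. Clearly $T-D\subseteq T$.

Let $d\in T$ and $\tau\in\mathbb R$. Multiplying $z_0+t_nw+s_nd_n\in-D$ by $1+\tau s_n$ shows that $d+\tau z_0\in T$. Next, the sequence
$$t_n':=t_n+\tau s_n,\qquad r_n':=2s_n/t_n'\tag{2.1}$$
is admissible for large $n$ and has the same $s_n$. Applying the definition of $d\in T$ to it gives $d+\tau w\in T$. By closedness, $T+Q=T$.

If $\gamma=0$, rescaling $r_n$ shows that $T$ is a cone. Hence $0\in T$ and $T=Q$.

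(ii) Since $T+Q=T$, the functional $d^*$ is nonpositive on $Q$, which contains $T$.

(iii) We have $T-\operatorname{int}D\subseteq\operatorname{int}T$. Choose $e\in\operatorname{int}D$ with $z+e\in T$, and $d_n\to z+e$ as in Definition 2.1(i). Then $d_n-z_n\in D$ for large $n$, which gives the assertion. $\square$

The substitution (2.1) also shows that the graph of $D^2_\gamma\Phi(x_0,y_0,u,v)$ is invariant under translations by $\mathbb R(u,v)$.

## 3. Multipliers of convex multifunctions

In this section, $\Gamma\colon X\rightrightarrows Z$ has a nonempty closed convex graph. Give $E:=X\times\mathbb R$ the maximum norm. We identify $p=(x^*,\beta)\in E^*$ with the affine function $p(x)=\langle x^*,x\rangle+\beta$, so that $\|p\|=\|x^*\|+|\beta|$. Define

$$\mathcal P:=\{(p,d^*)\in E^*\times Z^*\mid p(x)+\langle d^*,\zeta\rangle\ge0\ \text{ for all }(x,\zeta)\in\operatorname{gph}\Gamma\},$$
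$$\Pi:=\{p\in E^*\mid p(x)\ge0\ \text{ whenever }0\in\Gamma(x)\}.$$

The set $\mathcal P$ is a weak* closed convex cone. Let $\Pi_0$ be the norm closure of its projection onto $E^*$. Then $\Pi_0\subseteq\Pi$. For $\mathcal Q\subseteq E^*\times Z^*$, write $\mathcal Q(p):=\{d^*\mid(p,d^*)\in\mathcal Q\}$.

We use the Robinson-Ursescu theorem [19, 21]: if $0$ belongs to the algebraic interior of $\Gamma(X)$ and $0\in\Gamma(\bar x)$, then $\Gamma(\bar x+B_X)$ is a neighborhood of $0$. The first proposition is a form of the duality theory of convex processes [18].

**Proposition 3.1.**

(i) *If $\operatorname{cone}\Gamma(X)=Z$, then $\mathcal P(p)\ne\emptyset$ for every $p\in\Pi$.*

(ii) *If $\operatorname{cone}\Gamma(X)\ne Z$, then there are $(p_n,d_n^*)\in\mathcal P$ with $\|d_n^*\|=1$ and $\|p_n\|\to0$.*

*Proof.* (i) The convex set $\Gamma(X)$ contains $0$ in its algebraic interior. By the Robinson-Ursescu theorem, the convex function $\mu(\zeta):=\inf\{p(x)\mid\zeta\in\Gamma(x)\}$ is bounded above near $0$. As $\mu(0)\ge0$, it is continuous at $0$ and has a subgradient $-d^*$ there. Then $d^*\in\mathcal P(p)$.

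(ii) Suppose that no such sequence exists. Then, for some $\kappa>0$,
$$\|d^*\|\le\kappa\|p\|\quad\text{for all }(p,d^*)\in\mathcal P.\tag{3.1}$$
Let $\mathcal H\subseteq E\times Z$ be the closed convex cone generated by $\{(x,1,\zeta)\mid\zeta\in\Gamma(x)\}$. Then $\mathcal H^*=\mathcal P$.

If $\|\zeta\|\le1/\kappa$, then $(0,\zeta)\in\operatorname{cl}(\mathcal H+B_E\times\{0\})$. Otherwise strict separation would give $(p,d^*)\in\mathcal P$ with $\langle d^*,\zeta\rangle<-\|p\|$, contrary to (3.1). By homogeneity, for each $\zeta\in Z$ there is $(\xi,\zeta')\in\mathcal H$ with
$$\|\xi\|\le2\kappa\|\zeta\|,\qquad\|\zeta-\zeta'\|\le\tfrac12\|\zeta\|.$$
Apply this successively to the remainders and sum the resulting absolutely convergent series. Since $\mathcal H$ is a closed convex cone, it projects onto $Z$.

Fix $(\bar x,\bar\zeta)\in\operatorname{gph}\Gamma$. Given $\zeta$, choose $(x,\tau,\zeta-\bar\zeta)\in\mathcal H$. Then $\tau\ge0$ and $(x+\bar x,\tau+1,\zeta)\in\mathcal H$. The graph being closed, $\zeta/(\tau+1)\in\Gamma(X)$. Hence $\operatorname{cone}\Gamma(X)=Z$, a contradiction. $\square$

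Part (ii) produces large multipliers for a sequence of different affine functions. The next result produces a single function whose multiplier set is empty or unbounded. Since $\Pi$ may have empty interior, we apply the category argument on a Hilbert cube.

**Proposition 3.2.** *Suppose that $\operatorname{cone}\Gamma(X)\ne Z$. Let $\mathcal Q\subseteq E^*\times Z^*$ be weak\* closed and convex, with $\mathcal Q+\mathcal P\subseteq\mathcal Q$ and $\mathcal Q(0)\ne\emptyset$. Then, for every $\varepsilon>0$, there is $p\in\Pi_0$ with $\|p\|\le\varepsilon$ such that $\mathcal Q(p)$ is empty or unbounded.*

*Proof.* By Proposition 3.1(ii), after passing to a subsequence and rescaling, we have $(p_n,d_n^*)\in\mathcal P$ with
$$\|p_n\|\le\varepsilon2^{-n},\qquad\|d_n^*\|=4^n\qquad(n\ge1).$$
For $a$ in the compact metrizable space $I:=[0,1]^{\mathbb N}$, put $p_a:=\sum_na_np_n$. The map $a\mapsto p_a$ is norm continuous, $p_a\in\Pi_0$, and $\|p_a\|\le\varepsilon$. We may assume that every $\mathcal Q(p_a)$ is nonempty, since otherwise we are done.

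The sets
$$I_m:=\{a\in I\mid\mathcal Q(p_a)\cap mB_{Z^*}\ne\emptyset\},\qquad m\in\mathbb N,$$
cover $I$. They are closed, because $mB_{Z^*}$ is weak* compact and $\mathcal Q$ is weak* closed. By Baire's theorem, there are $m$, $N$ and $\bar a_1,\dots,\bar a_N\in[0,1]$ such that $I_m$ contains every $a\in I$ beginning with $\bar a_1,\dots,\bar a_N$.

Take $d_0^*\in\mathcal Q(0)$ and set
$$\bar p:=\sum_{n\le N}\bar a_np_n,\qquad\bar d^*:=d_0^*+\sum_{n\le N}\bar a_nd_n^*,\qquad p:=\bar p+\sum_{n>N}2^{-n}p_n.$$
For $k>N$ we have
$$p=2^{-k}(\bar p+p_k)+(1-2^{-k})q_k,\qquad q_k:=\bar p+\sum_{n>N,\ n\ne k}\frac{2^{-n}}{1-2^{-k}}\,p_n.$$
The coefficients of $q_k$ form a point of $I_m$. So there is $e_k^*\in\mathcal Q(q_k)$ with $\|e_k^*\|\le m$. Also $\bar d^*+d_k^*\in\mathcal Q(\bar p+p_k)$, because $\mathcal Q+\mathcal P\subseteq\mathcal Q$. By convexity,
$$2^{-k}(\bar d^*+d_k^*)+(1-2^{-k})e_k^*\in\mathcal Q(p).$$
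This functional has norm at least $2^k-\|\bar d^*\|-m$. Hence $\mathcal Q(p)$ is unbounded. $\square$

## 4. Second-order KKT multipliers

Let $x_0\in\Omega$, $y_0\in F(x_0)$, $z_0\in G(x_0)\cap(-D)$, and $F_+:=F+\mathcal C$. We make the following standing assumptions.

**(A1)** For some neighborhood $V$ of $x_0$, the set $K:=\operatorname{int}\bigcap_{x\in V}\mathcal C(x)$ is nonempty. The pair $(x_0,y_0)$ is a *local weak nondominated point* of (1.1), that is,
$$(F(x)-y_0)\cap(-\operatorname{int}\mathcal C(x))=\emptyset\quad\text{for all }x\in\Omega\text{ near }x_0.$$

**(A2)** $\gamma\in\{0,1\}$, $u\in X$, $v\in-\operatorname{cl}K$, $w\in Z$, and $T:=T_\gamma^{\flat2}(-D,z_0,w)\ne\emptyset$.

**(A3)** $\mathcal S$ is a nonempty subset of $\operatorname{gph}D^2_\gamma(F_+,G)(x_0,(y_0,z_0),u,(v,w))$ whose projection $\mathcal A$ onto $Y\times Z$ is convex.

When the image of the derivative is convex, $\mathcal S$ can be its whole graph. Local weak minimal points are covered by taking the constant ordering map $\mathcal C(x_0)$.

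Let $\mathcal B$ be the projection of $\mathcal S$ onto $Z$. For $c^*\in Y^*$, the *multiplier set* is
$$\Lambda(c^*):=\{d^*\in Z^*\mid\langle c^*,y\rangle+\langle d^*,z\rangle\ge\sigma_T(d^*)\ \text{ for all }(y,z)\in\mathcal A\}.$$
It is convex and weak* closed. By Lemma 2.2(ii), its elements belong to $N(-D,z_0)$ and vanish at $w$. The term $\sigma_T(d^*)$ carries the envelope-like effect, and it is zero for $\gamma=0$. We put
$$K_v^*:=\{c^*\in K^*\mid\langle c^*,v\rangle=0\}$$
and consider two qualifications:

$$\operatorname{cone}(\mathcal B-T)=Z,\tag{KRZ}$$
$$\mathcal B\cap\operatorname{int}T\ne\emptyset.\tag{MF}$$

Optimality enters through the following observation, which is the argument of [14, Proposition 4.4].

**Lemma 4.1.** *There do not exist an admissible sequence, points $x_n'\in\Omega$ converging to $x_0$, vectors $y_n$, and $\tau\in\mathbb R$ such that, for large $n$,*
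$$y_0+t_nv+s_ny_n\in F_+(x_n')\quad\text{and}\quad y_n-\tau v\in-K.$$

*Proof.* Otherwise, for large $n$,
$$t_nv+s_ny_n=(t_n+\tau s_n)v+s_n(y_n-\tau v)\in-\operatorname{cl}K-K\subseteq-K\subseteq-\operatorname{int}\mathcal C(x_n').$$
Then $F(x_n')-y_0$ meets $-\operatorname{int}\mathcal C(x_n')-\mathcal C(x_n')=-\operatorname{int}\mathcal C(x_n')$, contrary to (A1). $\square$

We begin with solid cones.

**Theorem 4.2.** *Assume* (A1)–(A3) *and $\operatorname{int}D\ne\emptyset$. The following are equivalent:*

(a) (KRZ) *holds;*

(b) (MF) *holds;*

(c) *$\Lambda(c^*)$ is nonempty and bounded for some $c^*\in K_v^*\setminus\{0\}$;*

(d) *$\Lambda(0)=\{0\}$.*

*Suppose that they hold, and choose $(\bar y,\bar z)\in\mathcal A$ and $\rho>0$ with $\bar z+\rho B_Z\subseteq T$. Then every nonempty set $\Lambda(c^*)$ is weak\* compact and satisfies*
$$\|d^*\|\le\rho^{-1}\langle c^*,\bar y\rangle\quad\text{for all }d^*\in\Lambda(c^*),\tag{4.1}$$
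$$\max_{d^*\in\Lambda(c^*)}\langle d^*,\zeta\rangle=\inf\left\{\frac{\langle c^*,y\rangle}{\tau}\ \middle|\ (y,z)\in\mathcal A,\ \tau>0,\ z+\tau\zeta\in T\right\}\quad\text{for all }\zeta\in Z.\tag{4.2}$$

*Proof.* (b) ⇒ (a). Under (MF), $\mathcal B-T$ is a neighborhood of $0$.

(a) ⇒ (d). Every element of $\Lambda(0)$ is nonnegative on $\operatorname{cone}(\mathcal B-T)=Z$.

(d) ⇒ (b). By Lemma 2.2, $\operatorname{int}T$ is nonempty and dense in $T$. If it misses the convex set $\mathcal B$, separation gives a nonzero element of $\Lambda(0)$.

(c) ⇒ (d). The set $\Lambda(0)$ is a cone, and $\Lambda(c^*)+\Lambda(0)\subseteq\Lambda(c^*)$ by the sublinearity of $\sigma_T$.

(b) ⇒ (c). The set $\mathcal A$ misses the open convex set $(-K+\mathbb Rv)\times\operatorname{int}T$. Indeed, suppose that $(y,z)$ lies in both, and take sequences from Definition 2.1(ii) for a point $(x,y,z)\in\mathcal S$. By Lemma 2.2(iii), $x_0+t_nu+s_nx_n\in\Omega$ for large $n$. Since $K$ is open, this contradicts Lemma 4.1.

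Separation now gives $(c^*,d^*)\ne0$ such that
$$\langle c^*,y\rangle+\langle d^*,z\rangle\ge\langle c^*,-k+\tau v\rangle+\langle d^*,d\rangle$$
for all $(y,z)\in\mathcal A$, $k\in K$, $\tau\in\mathbb R$ and $d\in T$. It follows that $c^*\in K_v^*$ and $d^*\in\Lambda(c^*)$. We already know that (b) implies (d), so $c^*\ne0$.

For any $c^*$ and $d^*\in\Lambda(c^*)$, we have
$$\langle c^*,\bar y\rangle+\langle d^*,\bar z\rangle\ge\sigma_T(d^*)\ge\langle d^*,\bar z\rangle+\rho\|d^*\|.$$
This proves (4.1), assertion (c), and weak* compactness.

It remains to prove (4.2). Denote its right-hand side by $\psi(\zeta)$. By the definition of $\Lambda(c^*)$, a functional $d^*$ belongs to $\Lambda(c^*)$ exactly when $d^*\le\psi$. As $\Lambda(c^*)\neq\emptyset$, the function $\psi$ never takes the value $-\infty$. Testing with $(\bar y,\bar z)$ gives $\psi(0)=0$ and $\psi(\zeta)\le\rho^{-1}\langle c^*,\bar y\rangle\|\zeta\|$. Clearly $\psi$ is positively homogeneous.

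For subadditivity, let $(y_i,z_i)\in\mathcal A$ and $z_i+\tau_i\zeta_i\in T$ for $i=1,2$. Put $\tau:=(\tau_1^{-1}+\tau_2^{-1})^{-1}$ and $(y,z):=\sum_i(\tau/\tau_i)(y_i,z_i)\in\mathcal A$. Then
$$z+\tau(\zeta_1+\zeta_2)\in T,\qquad\frac{\langle c^*,y\rangle}{\tau}=\sum_i\frac{\langle c^*,y_i\rangle}{\tau_i}.$$
Thus $\psi$ is continuous and sublinear, and (4.2) follows from the Hahn-Banach theorem. $\square$

No compactness property of $Z^*$ beyond Alaoglu's theorem was used, so spaces such as $\ell^\infty$ are allowed.

**Remark 4.3** (comparison with [14, Theorem 4.13]).

(i) That theorem uses separate derivatives. Fix $y_1+y_2=y_0$ and $v_1+v_2=v$. Let $\mathcal S_0$ consist of the triples $(x,y+\bar y,z)$ with
$$y\in D^2_\gamma F(x_0,y_1,u,v_1)(x),\qquad\bar y\in D^2_\gamma\mathcal C(x_0,y_2,u,v_2)(x),\qquad z\in D^2_\gamma G(x_0,z_0,u,w)(x).$$
The calculus hypotheses of [14] serve to place $\mathcal S_0$ in the graph of the joint derivative, whose image is assumed convex there. If $\mathcal S_0\ne\emptyset$, we can therefore choose $\mathcal S$ so that $\mathcal A$ is the convex hull of the projection of $\mathcal S_0$. Taking this hull does not change the multipliers. If the first two derivatives are nonempty wherever the third is, then $\mathcal B=D^2_\gamma G(x_0,z_0,u,w)(X)$. So Theorem 4.2 also holds in separated form, for both indices.

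(ii) Two features of (i) correct the printed statement in [14]. Take $X=Y=Z=\mathbb R$ and $\mathcal C\equiv D=\mathbb R_+$, with all base points and directions zero.

First, the three derivatives must be evaluated at the same $x$. For $F(x)=\{x\}$ and $G(x)=\{-x\}$, the qualifications of [14] hold, but the inequality with independent arguments has no solution with $c^*>0$.

Second, a domain condition is needed. Let $G(x)=\{x\}$, $F(x)=\{-x\}$ for $x\ge0$, and $F(x)=\{\sqrt{-x}\}$ for $x<0$. The qualifications of [14] hold, but $\Lambda(1)=[1,\infty)$. Here $\mathcal B=\mathbb R_+$, and (KRZ) fails.

(iii) With these corrections, the theorem of [14] is contained in the case $\gamma=0$ of Theorem 4.2. (The condition $T\neq\emptyset$ enters [14] through its Proposition 2.5(iv).) Indeed, $\mathcal B$ is then a convex cone invariant under $\mathbb Rw$, and $-T=\operatorname{cl}(D(z_0)+\mathbb Rw)$. The solid convex cones $\mathcal B-T$ and $\mathcal B+D(z_0)$ thus have the same closure. Hence (KRZ) is equivalent to each of the conditions
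$$\mathcal B+D(z_0)=Z,\qquad\mathcal B\cap(-\operatorname{int}D(z_0))\ne\emptyset,\tag{4.3}$$
which are those of [14]. The multiplier sets also agree for $c^*\in K^*$: invariance of $\mathcal A$ under $\mathbb R(v,w)$ forces $\langle c^*,v\rangle=\langle d^*,w\rangle=0$.

For $\gamma=1$, the existence theorem [14, Theorem 4.7] uses the qualification
$$\mathcal B-T+D(z_0)=Z.\tag{4.4}$$
By Lemma 2.2(i), this says that $\mathcal B-T=Z$, so it implies (KRZ). The next example shows that none of the conditions in (4.3) and (4.4) characterizes boundedness at index $1$.

**Example 4.4.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $Z=\mathbb R^3$ and $a>0$. Define
$$\mathcal C(x)=\{y\mid y_1\ge0,\ y_2\ge-xy_1\},\qquad-D=\{z\mid z_1^2\le2z_2z_3,\ z_2\ge0,\ z_3\ge0\},$$
$$F(x)=\{(-x,\tfrac32x^2)\},\qquad G(x)=\{(x,\tfrac a2x^2,1)\}.$$
Take $x_0=0$, $y_0=v=0$, $z_0=(0,0,1)$, $u=1$ and $w=(1,0,0)$.

Since $-F(x)$ never meets $\operatorname{int}\mathcal C(x)$, assumption (A1) holds with $V=(-1,1)$ and $K=\{y\mid y_2>y_1>0\}$. We have $F_+(x)=\{y\mid y_1\ge-x,\ y_2+xy_1\ge\frac12x^2\}$. With $\mathcal S$ the whole graph of the derivative, Definition 2.1 gives
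$$T=\{d\mid d_2\ge\gamma\},\qquad\mathcal B=\mathbb R\times\{a\gamma\}\times\{0\},\qquad\mathcal A=\{y\mid y_2\ge\gamma\}\times\mathcal B.$$
Up to a positive factor, the only nonzero $c^*\in K^*$ admitting multipliers is $(0,1)$, and
$$\Lambda(c^*)=\{(0,-\mu,0)\mid\mu\ge0,\ \gamma\mu(a-1)\le\gamma\},\qquad\sigma_T(0,-\mu,0)=-\gamma\mu.$$
For $\gamma=0$ this set is always unbounded. Now let $\gamma=1$.

- If $a=2$, the multipliers correspond to $\mu\in[0,1]$, and (MF) holds. But $D(z_0)\subseteq\{z\mid z_2\le0\}$, so (4.4) and the first condition in (4.3) fail.
- If $a=1$, the multiplier set is unbounded. Yet the second condition in (4.3) holds, since $-\operatorname{int}D(z_0)=\{z\mid z_2>0\}$.

We now drop the assumption $\operatorname{int}D\ne\emptyset$. In its place we use the following condition, a version of the one under which [14, Remark 4.5(ii)] obtains a primal necessary condition.

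**(R)** $G+D$ is directionally metrically subregular at $(x_0,0)$ in direction $u$ with constant $\alpha$, and $F_+$ is pseudo-Lipschitz at $(x_0,y_0)$ with constant $L$.

The exact penalization idea of Ioffe [11] then gives multipliers without (KRZ).

**Proposition 4.5.** *Assume* (A1)–(A3) *and* (R)*. Choose $k_0$ with $k_0+B_Y\subseteq K$. Then there are $c^*\in K_v^*\setminus\{0\}$ and $d^*\in\Lambda(c^*)$ with $\|d^*\|\le L\alpha\langle c^*,k_0\rangle$.*

*Proof.* The set
$$\mathcal O:=\{(y,\zeta)\mid y+L\alpha\|\zeta\|k_0\in-K+\mathbb Rv\}$$
is nonempty, open, convex and invariant under positive scaling. We claim that $(y,z-d)\notin\mathcal O$ whenever $(x,y,z)\in\mathcal S$ and $d\in T$.

Take an admissible sequence and $(x_n,y_n,z_n)\to(x,y,z)$ as in Definition 2.1(ii). For the same admissible sequence, take $d_n\to d$ as in Definition 2.1(i). Put $x_n':=x_0+t_nu+s_nx_n$. Then $s_n(z_n-d_n)\in G(x_n')+D$. Subregularity gives $x_n''\in\Omega$ with
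$$\|x_n''-x_n'\|\le s_n\big(\alpha\|z-d\|+o(1)\big).$$
Let $m:=L\alpha\|z-d\|$. The pseudo-Lipschitz property gives $y_n'$ with
$$y_0+t_nv+s_ny_n'\in F_+(x_n''),\qquad y_n'=y+b_n+\eta_n,\qquad\|b_n\|\le m,\qquad\eta_n\to0.$$
If $y+mk_0=-k+\tau v$ with $k\in K$, then for large $n$
$$y_n'-\tau v=-(k-\eta_n)-(mk_0-b_n)\in-K-\operatorname{cl}K\subseteq-K.$$
This contradicts Lemma 4.1 and proves the claim.

Hence some $(c^*,d^*)\ne0$ is nonpositive on $\mathcal O$ and nonnegative on the convex set $\mathcal A-(\{0\}\times T)$. The second property means that $d^*\in\Lambda(c^*)$. Evaluating at the points $(-k+\tau v-L\alpha\|\zeta\|k_0,\zeta)\in\mathcal O$ gives $c^*\in K_v^*$ and the norm estimate. That estimate excludes $c^*=0$. $\square$

To state the equivalence for arbitrary cones, define the *linearized constraint*
$$\Gamma(x):=\{z-d\mid(x,y,z)\in\mathcal S\text{ for some }y,\ d\in T\},$$
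so that $\Gamma(X)=\mathcal B-T$. If $\mathcal S$ projects onto the graph of the derivative of $G$, then $\Gamma(x)=D^2_\gamma G(x_0,z_0,u,w)(x)-T$.

As in Section 3, $\Pi$ is the cone of continuous affine functions that are nonnegative on the linearized feasible set $\Gamma^{-1}(0)$. Tilting the linearized objective by $p\in E^*$ leads to the multiplier set
$$\Lambda(c^*,p):=\{d^*\in Z^*\mid\langle c^*,y\rangle+p(x)+\langle d^*,z\rangle\ge\sigma_T(d^*)\ \text{ for all }(x,y,z)\in\mathcal S\}.$$
In particular, $\Lambda(c^*,0)=\Lambda(c^*)$.

**Theorem 4.6.** *Let $D$ be any closed convex cone. Assume* (A1)–(A3)*, that $\operatorname{gph}\Gamma$ is closed and convex, and that either* (R) *holds or $\operatorname{int}D\ne\emptyset$. The following are equivalent:*

(a) (KRZ) *holds;*

(e) *there are $c^*\in K_v^*\setminus\{0\}$ and $\varepsilon>0$ such that $\Lambda(c^*,p)$ is nonempty and bounded for each $p\in\Pi$ with $\|p\|\le\varepsilon$;*

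(f) *there is $c^*\in K_v^*\setminus\{0\}$ such that $\Lambda(c^*,p)\ne\emptyset$ for all $p\in\Pi$, and there is $\kappa$ such that*
$$\|d^*\|\le\kappa(\|y^*\|+\|p\|)\quad\text{for all }y^*\in Y^*,\ p\in E^*,\ d^*\in\Lambda(y^*,p).$$

*Proof.* (a) ⇒ (f). Proposition 4.5 or Theorem 4.2 gives $c^*\in K_v^*\setminus\{0\}$ with $\Lambda(c^*)\ne\emptyset$. Directly from the definitions,
$$\Lambda(c^*,p)+\mathcal P(p')\subseteq\Lambda(c^*,p+p').\tag{4.5}$$
So Proposition 3.1(i) yields $\Lambda(c^*,p)\ne\emptyset$ for all $p\in\Pi$.

Let $M$ be the union of the sets $\Lambda(y^*,p)$ with $\|y^*\|+\|p\|\le1$. Given $\zeta\in Z$, write $\zeta=\lambda(d-z)$ with $\lambda\ge0$, $d\in T$ and $(x,y,z)\in\mathcal S$. Every $d^*\in M$ satisfies
$$\langle d^*,\zeta\rangle\le\lambda(\|y\|+\|x\|+1).$$
By the Banach-Steinhaus theorem, $M$ is bounded. The estimate in (f) follows by homogeneity.

(f) ⇒ (e) is immediate.

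(e) ⇒ (a). The set $\mathcal Q:=\{(p,d^*)\mid d^*\in\Lambda(c^*,p)\}$ is an intersection of weak* closed half-spaces. It satisfies $\mathcal Q+\mathcal P\subseteq\mathcal Q$ by (4.5), and $\mathcal Q(0)\ne\emptyset$ by (e). If (KRZ) failed, Proposition 3.2 would give $p\in\Pi_0\subseteq\Pi$ with $\|p\|\le\varepsilon$ and $\Lambda(c^*,p)$ empty or unbounded. This contradicts (e). $\square$

The implication (e) ⇒ (a) uses neither (R) nor the solidity of $D$.

**Example 4.7.** In the three cases below, $Y=\mathbb R$, $\mathcal C\equiv\mathbb R_+$, all base points and directions are zero, and $\mathcal S$ is the whole graph of the derivative.

(i) *One objective is not enough, even under* (R). Let $X=\ell^2$, $D=\ell^2_+\times\ell^2_+\subseteq Z=\ell^2\times\ell^2$, and $G(x)=\{(x,(x_n/n)_n)\}$. Let $F(x)=\{-\langle a,x\rangle\}$ with $a\in\ell^2_+$. Then $\Omega=-\ell^2_+$, condition (R) holds with $\alpha=1$, and
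$$\Lambda(1)=\{(\lambda,\mu)\in D\mid\lambda_n+\mu_n/n=a_n\text{ for all }n\}.$$
This set is always nonempty, and it is bounded exactly when $\sum n^2a_n^2<\infty$. However, (KRZ) fails, because $(0,(-1/n)_n)\notin G(X)+D$.

(ii) *Nonemptiness under tilts is needed for* (e) ⇒ (a). Let $X=Z=\ell^2$, $D=\{0\}$, $G(x)=\{(x_n/n)_n\}$ and $F\equiv\{0\}$. Each $\Lambda(1,p)$ has at most one point, and $\Lambda(1)=\{0\}$. But (KRZ) fails.

(iii) *Closedness of $\operatorname{gph}\Gamma$ is needed.* Let $M_1,M_2$ be closed subspaces of $Z=\ell^2$ whose sum is dense and proper. Take $G\equiv M_1$, $D=M_2$ and $F\equiv\{0\}$. Then (R) holds and $\Lambda(1,p)=\{0\}$ for all $p\in\Pi$. But $\Gamma(X)=M_1+M_2\ne Z$.

The tilts in Theorem 4.6 act on the linearized problem. For smooth constraints we can use actual objectives instead, in the manner of Gould and Tolle [10]. The following setting replaces (A1)–(A3).

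Let $g\colon X\to Z$ be Fréchet differentiable at $x_0$. Put $\Omega:=g^{-1}(-D)$, $A:=g'(x_0)$, $w:=Au$, and suppose that $z_0:=g(x_0)\in-D$ and $T\neq\emptyset$. If $u\ne0$, assume that
$$g(x_0+h)=z_0+Ah+\tfrac12b(h,h)+o(\|h\|^2)$$
for a continuous bilinear map $b$. If $u=0$, put $b:=0$. For $\gamma=1$, assume also that $u\ne0$ and that the following form of outer second-order regularity [2] holds.

**(O)** For every admissible sequence and every bounded sequence $d_n$ with $z_0+t_nw+s_nd_n\in-D$, one has $d(d_n,T)\to0$.

By Lemma 2.2(i), condition (O) is automatic when $0\in T$, and in particular when $\gamma=0$.

Let $\mathcal F$ be the class of functions $\varphi\colon X\to\mathbb R$ with the following properties:

- $\varphi$ is Lipschitz near $x_0$ and Fréchet differentiable at $x_0$;
- $x_0$ is a local minimizer of $\varphi$ on $\Omega$;
- for some $\beta_\varphi\in\mathbb R$, all admissible sequences and all $x_n\to x$,
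$$s_n^{-1}\big(\varphi(x_0+t_nu+s_nx_n)-\varphi(x_0)\big)\to\varphi'(x_0)x+\beta_\varphi.$$

For $\varphi\in\mathcal F$, the multiplier set is
$$\Lambda_\varphi:=\{d^*\mid\varphi'(x_0)+A^*d^*=0,\ \ \beta_\varphi+\gamma\langle d^*,b(u,u)\rangle\ge\sigma_T(d^*)\}.$$

**Corollary 4.8.** *In this setting, if $\Lambda_\varphi$ is nonempty and bounded for every $\varphi\in\mathcal F$, then*
$$\operatorname{cone}\big(AX+\gamma b(u,u)-T\big)=Z.\tag{4.6}$$
*The converse holds if $\operatorname{int}D\ne\emptyset$, or if $g+D$ is directionally metrically subregular at $(x_0,0)$ in direction $u$.*

*Proof.* For every admissible sequence and bounded $\xi_n$,
$$s_n^{-1}\big(g(x_0+t_nu+s_n\xi_n)-z_0-t_nw\big)=A\xi_n+\gamma b(u,u)+o(1).\tag{4.7}$$
The map $\Gamma(x):=Ax+\gamma b(u,u)-T$ has a closed convex graph. The converse statement is therefore Theorem 4.6, applied with $F=\{\varphi\}$, $\mathcal C\equiv\mathbb R_+$, $v=0$, and $\mathcal S$ the whole graph of the derivative.

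Suppose that (4.6) fails. Proposition 3.2 with $\mathcal Q=\mathcal P$ gives $p=(x^*,\beta)\in\Pi_0$ such that $\mathcal P(p)$ is empty or unbounded. If $\gamma=0$, then $\operatorname{gph}\Gamma$ is a cone, so we may replace $\beta$ by $0$. We claim that

1. $\langle x^*,u\rangle=0$;
2. $\langle x^*,x-x_0\rangle\ge-o(\|x-x_0\|)$ for $x\in\Omega$;
3. $\liminf p(\xi_n)\ge0$ for every admissible sequence and bounded $\xi_n$ with $x_0+t_nu+s_n\xi_n\in\Omega$.

These properties pass to norm limits of $p$. It thus suffices to prove them when some $d^*\in\mathcal P(p)$ exists. In that case $x^*=-A^*d^*$, and Lemma 2.2(ii) gives $d^*\in N(-D,z_0)$ and $\langle d^*,w\rangle=0$. This proves 1 and 2. For 3, denote the left-hand side of (4.7) by $d_n$. Then (O) yields
$$p(\xi_n)\ge\sigma_T(d^*)-\langle d^*,d_n\rangle-o(1)\ge-o(1).$$

Define
$$q(x):=\langle x^*,x-x_0\rangle+\frac{\beta\|x-x_0\|^2}{2\|u\|^2},$$
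omitting the last term when $\gamma=0$. By property 1, $q(x_0+t_nu+s_n\xi_n)=s_n(p(\xi_n)+o(1))$ for bounded $\xi_n$. Let $\ell>0$ be a Lipschitz constant of $q$ near $x_0$, and put
$$\varphi(x):=\max\{q(x),\,-\ell\,d(x,\Omega)\}.$$
This function is Lipschitz near $x_0$, vanishes at $x_0$, and is nonnegative on $\Omega$. For $x$ and $x'\in\Omega$ near $x_0$,
$$0\le\varphi(x)-q(x)\le\max\{-q(x'),0\}+\ell\big(\|x-x'\|-d(x,\Omega)\big).\tag{4.8}$$
For $x\neq x_0$, choose $x'\in\Omega$ with $\|x-x'\|\le d(x,\Omega)+\|x-x_0\|^2$. Then $\|x'-x_0\|=O(\|x-x_0\|)$. Property 2 and (4.8) show that $\varphi'(x_0)=x^*$.

Now let $\hat x_n:=x_0+t_nu+s_nx_n$ with $x_n\to x$, so that $q(\hat x_n)=O(s_n)$. At indices where $\varphi(\hat x_n)\ne q(\hat x_n)$, we have $d(\hat x_n,\Omega)=O(s_n)$. For these indices choose $x_n'\in\Omega$ with $\|\hat x_n-x_n'\|\le d(\hat x_n,\Omega)+s_n/n$. Then $x_n'=x_0+t_nu+s_n\xi_n$ with $\xi_n$ bounded. Property 3 and (4.8) give $\varphi(\hat x_n)-q(\hat x_n)=o(s_n)$.

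Thus $\varphi\in\mathcal F$ with $\beta_\varphi=\beta$, and $\Lambda_\varphi=\mathcal P(p)$ is empty or unbounded. $\square$

**Remark 4.9.** Take $u=0$ and $\gamma=0$. Then $T$ is the tangent cone $T(-D,z_0)$, and $\Lambda_\varphi$ is the classical KKT set. Let $g$ be Fréchet differentiable at $x_0$, with $g+D$ metrically subregular at $(x_0,0)$. Corollary 4.8 says that
$$g'(x_0)X-T(-D,z_0)=Z$$
holds exactly when the KKT set is nonempty and bounded for every objective that is Lipschitz near $x_0$, Fréchet differentiable at $x_0$, and locally minimized on $\Omega$ at $x_0$. This is valid for every closed convex cone $D$.

**Perspectives.** All our results concern one fixed direction $u$. It would be useful to know when the bound in (4.1) can be made uniform over the critical directions. We also do not know how far condition (O) can be weakened in Corollary 4.8 for $\gamma=1$.
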